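# How Pretrained Conditioning Sets the Price of Rank in Low-Rank Adaptation of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head depends on its query and key weights only through their product. A task that changes this product by a matrix of rank $k$ might therefore seem to need low-rank adaptation (LoRA) of rank $k$. We show that weight decay changes the answer. A rank-one edit can have a unique optimal adapter of full rank, and every rank-one adapter for it can be arbitrarily more expensive. We then determine the worst-case price of a rank budget $r$, up to absolute constants in the exponents. Let $\kappa$ be the condition number of the pretrained query weights, and consider edits whose optimal updates are at most half their smallest singular value. Below $r\asymp k\log\kappa$, the budget multiplies the optimal penalty by $\kappa^{\Theta(k/r)}$. Above this threshold, rank $\Theta(k\log\kappa\log(1/\varepsilon))$ is necessary and sufficient for a factor $1+\varepsilon$. The upper bounds follow from a representer theorem that holds at every first-order stationary point of LoRA, for any differentiable loss. It lets us compress an adapter without changing the function that the network computes.

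## 1 Introduction

Large pretrained models are commonly adapted by training a small correction to selected weight matrices. In LoRA (Hu et al., 2022), a frozen matrix $W_0$ becomes $W_0+UV^\top$, where the factors have $r$ columns. Weight decay on the factors is equivalent to a trace-norm penalty on an update of rank at most $r$ (Recht et al., 2010).

Nguyen-Chi et al. (2026) bound the ranks of trace-norm-optimal updates in attention. They compress one projection at a time with the others fixed. Once the training tokens span enough directions, their query and key bounds equal the head width, however simple the task is.

Treating the projections separately leaves one invariance unused. Queries and keys can be transformed together without changing their product, so the optimizer is free to divide a change of the scores between them. This suggests the following question:

> *If a task needs only a low-rank change of the attention scores, how much rank does it take to make that change at nearly the smallest penalty?*

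**Contributions.** A change is cheap to make through the keys along directions where the pretrained queries are strong, and conversely. We show that weight decay resolves this trade-off by solving a family of ridge regressions. Their parameters range over about $\log\kappa$ scales that matter, and each scale can require its own adapter directions.

*Table 1: The closest analyses of LoRA rank.*

| | This work | Nguyen-Chi et al. (2026) | Conangla Planes (2026) | Jang et al. (2024) |
|---|---|---|---|---|
| Linearizes the network | No | No | No | Yes |
| Accounts for weight decay | Yes | Yes | No | Yes |
| Rank is controlled by | Edit rank and $\log\kappa$ | Head width and feature ranks | Spectral tail of the target | Number of training outputs |

Our results are as follows.

- **Full-rank optima for rank-one tasks.** For balanced pretrained weights, we solve a family of edits exactly. A student distilled from a rank-one teacher can have full-rank optimal updates (Theorem 4.1 and Corollary 4.2).
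- **A ridge representer theorem.** Every stationary adapter splits, without cancellation, into ridge coefficients and ridge residuals. This yields function-preserving compression (Theorems 4.3 and 4.4).
- **The price of rank.** We prove upper and lower bounds on both sides of the threshold $r\asymp k\log\kappa$ (Theorem 4.5).
- **Approximately low-rank edits.** The spectral tail of an optimal update is controlled by that of its edit (Theorem 4.6).

## 2 Related works

**Rank of regularized LoRA solutions.** Jang et al. (2024) obtain rank of order the square root of the number of training outputs in the linearized regime. Kim et al. (2025) study stationary points under restricted strong convexity and smoothness. We use the attention model and per-head penalties of Nguyen-Chi et al. (2026). The rank in Theorem 4.5 does not depend on the head width, sample size or context length.

**Expressivity and representation cost.** Zeng and Lee (2024) ask which targets LoRA can represent. Conangla Planes (2026) bounds attention error at a given rank, including for joint query/key updates. We fix an exactly representable target and ask what each rank costs. With zero pretrained weights, our cost is $2\sum_i\sigma_i(\Delta)^{1/2}$ and is attained at the rank of the edit $\Delta$ (Shang et al., 2016; see also Dai et al., 2021). The extra rank is therefore caused by pretraining. Kobayashi et al. (2024) show that weight decay balances query and key matrices, which is the setting of our lower bounds.

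**Matrix equations.** Singular value decay for Lyapunov and Sylvester equations is classical (Penzl, 2000; Beckermann and Townsend, 2017). Townsend and Wilber (2018) allow approximately low-rank right-hand sides. We borrow shifted resolvents and Cayley transforms from this literature. Shmueli et al. (2022) prove decay for the square-root correction that appears in Theorem 4.1. The new steps here are to derive such structure from trace-norm stationarity, to preserve the nonlinear product exactly, and to bound the cost of every low-rank implementation from below.

## 3 Problem setup

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\star$ for the trace norm, and $\mathcal R(\cdot)$ for the column space. Let $\operatorname{tail}_k(M)=\sum_{i>k}\sigma_i(M)$. Logarithms are natural unless a base is shown.

**One adapted head.** Let $A,B\in\mathbb R^{n\times d}$ be the transposed pretrained query and key weights, and let $X,Y$ be their updates. Put $\tilde A=A+X$ and $\tilde B=B+Y$. Tokens $h,h'$ receive the score $h^\top\tilde A\tilde B^\top h'/\sqrt d$. We say that $(X,Y)$ *implements the edit*

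$$
\Delta=\tilde A\tilde B^\top-AB^\top=X\tilde B^\top+AY^\top. \tag{3.1}
$$

Pairs with the same edit define the same network on every input.

**Objectives.** With all other weights fixed, the empirical loss is a function $\mathcal L(\tilde A\tilde B^\top)$. For $\lambda>0$, the trace-norm objective is

$$
\mathcal L(\tilde A\tilde B^\top)+\lambda(\|X\|_\star+\|Y\|_\star). \tag{3.2}
$$

Rank-$r$ LoRA sets $X=U_1V_1^\top$ and $Y=U_2V_2^\top$, with $r$ columns per factor, and uses the penalty $\frac\lambda2\sum_{i=1}^2(\|U_i\|_F^2+\|V_i\|_F^2)$. Its optimal value is that of (3.2) restricted to updates of rank at most $r$.

**Definition 3.1 (Cost of an edit).** Let

$$
\Omega_r(\Delta)=\min\{\|X\|_\star+\|Y\|_\star:\ (X,Y)\text{ implements }\Delta,\ \operatorname{rank}X,\operatorname{rank}Y\le r\},
$$

with $\min\emptyset=\infty$. Write $\Omega=\Omega_d$. A pair attaining $\Omega(\Delta)$ is a *cheapest implementation*.

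Every global minimizer of (3.2) is a cheapest implementation of its own edit.

**Definition 3.2 (Stationary pair).** The pair $(X,Y)$ is *stationary* if there are factorizations $X=U_1V_1^\top$, $Y=U_2V_2^\top$ and a matrix $Z$ such that

$$
U_1=Z\tilde BV_1,\quad V_1=\tilde B^\top Z^\top U_1,\quad U_2=Z^\top\tilde AV_2,\quad V_2=\tilde A^\top ZU_2. \tag{3.3}
$$

With $Z=-\nabla\mathcal L/\lambda$, these are the first-order conditions of LoRA at any rank. Local minimizers of (3.2) are also stationary, as are cheapest implementations with $\operatorname{rank}\tilde A=d$ (Lemma A.1).

**Standing assumptions.** The loss is differentiable and $A$ has full column rank. We set

$$
a=\sigma_d(A),\qquad \kappa(A)=\|A\|/a,\qquad J=1+\lceil\log_3(14\kappa^2)\rceil,
$$

where $\kappa$ is any upper bound on $\kappa(A)$. Nothing is assumed about $B$. Queries and keys may be exchanged throughout.

## 4 Main results

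We first show that the rank of an edit does not bound the rank of its cheapest implementation. We then show what it does control.

### 4.1 Rank-one edits with full-rank optima

A head is *balanced* if $A^\top A=B^\top B$. In that case $A=O_1\Lambda$ and $B=O_2\Lambda$, where $\Lambda\succ0$ and $O_1,O_2$ have orthonormal columns.

**Theorem 4.1 (Exact solution for balanced heads).** Let the head be balanced, and let $\Delta=O_1NO_2^\top$ with $N\succeq0$. The unique cheapest implementation is

$$
X=O_1T,\qquad Y=O_2T,\qquad T=(\Lambda^2+N)^{1/2}-\Lambda.
$$

Its cost is $2\operatorname{tr}T\le\operatorname{tr}(\Lambda^{-1}N)$. If $\Lambda$ has distinct eigenvalues and $N=uu^\top$, with $u$ orthogonal to no eigenvector of $\Lambda$, then

$$
\operatorname{rank}\Delta=1,\qquad \operatorname{rank}X=\operatorname{rank}Y=d.
$$

The same edit is implemented by the rank-one query update $O_1uu^\top\Lambda^{-1}$ with frozen keys. The next result takes such a head as a teacher.

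**Corollary 4.2 (Distillation).** Suppose that $\mathcal L\ge0$ vanishes only at $AB^\top+\Delta$ and that $\Omega_r(\Delta)<\infty$. As $\lambda\downarrow0$, the optimal rank-$r$ LoRA value divided by $\lambda$ tends to $\Omega_r(\Delta)$. For the rank-one edits of Theorem 4.1 and all sufficiently small $\lambda$, both updates have rank $d$ at every global minimizer of (3.2).

One such loss is the KL divergence between teacher and student attention, summed over the rows of an unmasked sequence of $n+1$ affinely independent tokens. Thus the head-width bound of Nguyen-Chi et al. (2026) is attained even on a rank-one task.

### 4.2 A representer theorem and exact compression

**Theorem 4.3 (Ridge representation of stationary adapters).** Let $(X,Y)$ be stationary with edit $\Delta$. There are finite decompositions

$$
X=\sum_i x_iq_i^\top,\qquad Y=\sum_i y_iw_i^\top
$$

and parameters $t_i\in[0,\infty]$ with the following properties.

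1. $\|X\|_\star=\sum_i\|x_i\|\|q_i\|$ and $\|Y\|_\star=\sum_i\|y_i\|\|w_i\|$.
2. The vector $u_i=x_i+Aw_i$ lies in $\mathcal R(\Delta)$. If $t_i<\infty$, then $t_iw_i=\tilde A^\top x_i$. If $t_i=\infty$, then $w_i=0$.
3. If $t_i>0$, then $y_i=\tilde Bq_i$.
4. For all scalars $|\beta_i|\le1$,

$$
\Big\|\sum_i\beta_ix_iq_i^\top\Big\|\le\|X\|,\qquad
\Big\|\sum_{t_i<\infty}\beta_i\sqrt{t_i}\,w_iq_i^\top\Big\|\le\sqrt{\|X\|\|Y\|}.
$$

**Interpretation.** Property 2 gives $(\tilde A^\top A+t_iI)w_i=\tilde A^\top u_i$. This is the ridge equation for regressing $u_i$ on $A$, with the residual tested against the adapted weights. The key adapter carries the coefficient $w_i$, and the query adapter carries the residual $x_i$. One edit direction can occur with many values of $t_i$, which explains Theorem 4.1.

**Theorem 4.4 (Function-preserving compression).** Let $(X,Y)$ be stationary with an edit of rank at most $k$. Let $m$ count the singular values of $X$ above $a/2$, and put $\gamma=1+\|X\|/a$. For every $\varepsilon\in(0,1]$, there is a pair $(X',Y')$ with exactly the same edit such that

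$$
\|X'-X\|_\star\le\varepsilon\|X\|_\star,\qquad \|Y'-Y\|_\star\le\varepsilon\|Y\|_\star,
$$

$$
\operatorname{rank}X',\ \operatorname{rank}Y'\le k+(k+m)J\left\lceil\log_2\frac{72\gamma^2}{\varepsilon}\right\rceil.
$$

If $\|X\|\le a/2$, this rank is $O(k\log(2\kappa)\log(2/\varepsilon))$.

**Proof idea.** Group the $t_i$ into $J$ scales and expand the resolvent around one shift per scale. A joint change of query and key coordinates removes all the remainders.

Because the edit is unchanged, all heads of a deep network can be compressed at once, and no error passes between layers.

### 4.3 The price of a rank budget

Call an edit *moderate* if it has a cheapest implementation with $\|X\|,\|Y\|\le a/2$. Define

$$
\Gamma(r,k,\kappa)=\sup\frac{\Omega_r(\Delta)}{\Omega(\Delta)}.
$$

The supremum runs over all dimensions, all heads with $\kappa(A)\le\kappa$, and all nonzero moderate edits of rank at most $k$.

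**Theorem 4.5 (Two-sided bounds on the price of rank).** Let $\kappa\ge2$ and $r\ge k\ge1$. Put $s=r/(k\log\kappa)$ and $\Gamma=\Gamma(r,k,\kappa)$.

*Small budgets:*

$$
\tfrac19\,\kappa^{k/(16r)}\le\Gamma\le28\,\kappa^{4k/r}, \tag{4.1}
$$

where the upper bound assumes $r\ge74k$.

*Large budgets:* if $s\ge72$, then

$$
\tfrac1{600}\,e^{-8\pi^2s}\le\Gamma-1\le324\cdot2^{-s/9}. \tag{4.2}
$$

Both lower bounds hold already for balanced heads and edits that a rank-$k$ query update implements.

**Interpretation.** Any rank budget depending on $k$ alone has an unbounded price. A sufficiently large constant price needs rank $\Theta(k\log\kappa)$ as $\kappa$ grows. For $\varepsilon$ below an absolute constant, the least rank that guarantees price $1+\varepsilon$ is

$$
\Theta\big(k\log\kappa\,\log(1/\varepsilon)\big),
$$

uniformly in $k$, $\kappa\ge2$ and $\varepsilon$.

**Proof idea.** The lower bounds use geometrically spaced pretrained singular values. A cheap implementation is then forced to approximate a matrix with many singular values bounded below.

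### 4.4 Approximately low-rank edits

At positive $\lambda$, an optimal edit need not have exactly low rank. The spectral conclusion remains valid with an additive error.

**Theorem 4.6 (Transfer of spectral tails).** Let $(X,Y)$ be a local minimizer of (3.2) or a cheapest implementation, with edit $\Delta$ and $\|X\|\le a/2$. For all integers $k,j\ge1$,

$$
\operatorname{tail}_{4Jkj}(Y)\le4^{-j}\|Y\|_\star+\frac{108}{a}\operatorname{tail}_k(\Delta).
$$

Exchanging queries and keys, in the hypotheses as well, gives the corresponding bound for $X$.

## 5 Conclusion

Under weight decay, the rank of an adapter reflects both the task and the spectrum of the pretrained head. A rank-one task can have a full-rank optimum. For moderate rank-$k$ edits, the price of a rank budget changes from a power of $\kappa$ to an exponentially small excess at $r\asymp k\log\kappa$.

**Limitations.** The exponents in Theorem 4.5 match only up to constants. For larger updates, Theorem 4.4 depends on $m$ and $\gamma$, and we do not know whether this dependence can be removed at global minimizers. We treat separate adapters per head and dot-product scores without rotary embeddings. We prove no convergence result and report no experiments.

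## A Proofs for Main results

We use three published inequalities.

**(H)** For square matrices $F,G$, one has $\sum_i\sigma_i(FG)^{1/2}\le\sum_i(\sigma_i(F)\sigma_i(G))^{1/2}$ (Horn and Johnson, 1991, Theorem 3.3.14).

**(W)** For positive $a_1,\dots,a_d$, let $\mathcal H(F)_{ij}=\frac{a_i-a_j}{a_i+a_j}F_{ij}$. Then $\sigma_l(\mathcal H(F))\le70\|F\|_\star/l$ for every $l$. This is Lemma 3.2 of Caspers et al. (2015), with $80e/\pi<70$. Reordering and continuity allow any positive sequence.

**(C)** If a rational function $f$ has no pole on the numerical range of $D$, then $\|f(D)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ there (Crouzeix and Palencia, 2017).

We also use the following fact. If $U^\top U=V^\top V$, the nonzero singular values of $UV^\top$ are the nonzero eigenvalues of $U^\top U$. We call such a factorization *balanced*. The SVD always provides one.

### A.1 Proofs for Section 4.1

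**Proof of Theorem 4.1.** Put $S=(\Lambda^2+N)^{1/2}$. The target $O_1S^2O_2^\top$ has rank $d$. Every implementation therefore has the form $\tilde A=O_1F$, $\tilde B=O_2G$ with $FG^\top=S^2$. By the triangle inequality, the arithmetic–geometric mean inequality and (H),

$$
\|F-\Lambda\|_\star+\|G-\Lambda\|_\star
\ge\|F\|_\star+\|G\|_\star-2\operatorname{tr}\Lambda
\ge2\operatorname{tr}(S-\Lambda). \tag{A.1}
$$

The square root is operator monotone, so $T=S-\Lambda\succeq0$. Hence $F=G=S$ attains this bound.

Suppose that equality holds in (A.1), and let $O$ be the orthogonal polar factor of $F$. Then

$$
\operatorname{tr}\Lambda+\|F-\Lambda\|_\star=\|F\|_\star=\operatorname{tr}(O^\top\Lambda)+\operatorname{tr}(O^\top(F-\Lambda)).
$$

This forces $\operatorname{tr}(O^\top\Lambda)=\operatorname{tr}\Lambda$, so $O=I$ and $F\succ0$. Likewise $G\succ0$. Their product is symmetric, so they commute. In a common eigenbasis, the equality $\operatorname{tr}F+\operatorname{tr}G=2\operatorname{tr}(FG)^{1/2}$ gives $F=G=S$.

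Finally, $T\Lambda+\Lambda T+T^2=N$. Multiplying by $\Lambda^{-1}$ and taking traces gives the cost bound. If $Tv=0$, the same identity gives $v^\top Nv=0$, hence $Nv=0$, hence $T\Lambda v=0$. Thus $\ker T$ is a $\Lambda$-invariant subspace of $\ker N$. Under the last hypotheses it contains no eigenvector of $\Lambda$, so it is zero. ∎

**Proof of Corollary 4.2.** Minimizers of (3.2) over ranks at most $r$ exist by coercivity, and their value is at most $\lambda\Omega_r(\Delta)$. They are therefore bounded, and their losses tend to zero with $\lambda$. Every limit point implements $\Delta$ with ranks at most $r$ and cost at most $\Omega_r(\Delta)$. Its cost must equal $\Omega_r(\Delta)$, which proves the first claim.

For $r=d$, uniqueness in Theorem 4.1 makes all minimizers converge to a pair of full rank. Full rank is an open condition. ∎

### A.2 Proofs for Section 4.2

**Lemma A.1 (Multipliers).** Let $(X,Y)$ be a local minimizer of (3.2), or a cheapest implementation with $\operatorname{rank}\tilde A=d$. Then it is stationary, with $\|Z^\top\tilde A\|\le1$.

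*Proof.* It suffices to find $Z$ with

$$
Z\tilde B\in\partial\|X\|_\star,\qquad Z^\top\tilde A\in\partial\|Y\|_\star. \tag{A.2}
$$

Indeed, a trace-norm subgradient $G$ at a balanced SVD factorization $UV^\top$ satisfies $\|G\|\le1$, $GV=U$ and $G^\top U=V$. For a local minimizer, take $Z=-\nabla\mathcal L/\lambda$.

For a cheapest implementation, let $\mathcal D(\dot X,\dot Y)=\dot X\tilde B^\top+\tilde A\dot Y^\top$, and take $(\dot X,\dot Y)\in\ker\mathcal D$. Write $\dot X=\tilde AF+G$ with $\tilde A^\top G=0$. Then $G\tilde B^\top=0$ and $\dot Y=-\tilde BF^\top$. The curve

$$
\eta\mapsto\big((\tilde A+\eta G)e^{\eta F},\ \tilde Be^{-\eta F^\top}\big)
$$

preserves the edit and has tangent $(\dot X,\dot Y)$ at zero. The cost is convex and Lipschitz, so its directional derivative is nonnegative on $\ker\mathcal D$. It therefore has a subgradient in $(\ker\mathcal D)^\perp=\{(Z\tilde B,Z^\top\tilde A)\}$, which is (A.2). ∎

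**Proof of Theorem 4.3.** By (3.3), $U_1^\top U_1=U_1^\top Z\tilde BV_1=V_1^\top V_1$. The second factorization is balanced for the same reason.

Put $C_1=\tilde BV_1$ and $C_2=U_2$. Two positive semidefinite matrices can be diagonalized by one congruence. Hence there are linearly independent vectors $y_i$ and numbers $\alpha_i\in[0,1]$ with

$$
C_1C_1^\top=\sum_i\alpha_iy_iy_i^\top,\qquad C_2C_2^\top=\sum_i(1-\alpha_i)y_iy_i^\top.
$$

By independence,

$$
C_1=\sum_i\sqrt{\alpha_i}\,y_ie_i^\top,\qquad C_2=\sum_i\sqrt{1-\alpha_i}\,y_if_i^\top,
$$

where $\{e_i:\alpha_i>0\}$ and $\{f_i:\alpha_i<1\}$ are orthonormal families. Set the remaining $e_i,f_i$ to zero. Define

$$
x_i=\alpha_iZy_i,\quad w_i=(1-\alpha_i)\tilde A^\top Zy_i,\quad q_i=\frac{V_1e_i}{\sqrt{\alpha_i}},\quad t_i=\frac{\alpha_i}{1-\alpha_i},
$$

with $q_i=0$ when $\alpha_i=0$. Property 3 and the statements about $t_i$ in property 2 follow directly.

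Using $U_1=ZC_1$ and $V_2=\tilde A^\top ZC_2$, we obtain

$$
x_iq_i^\top=U_1e_ie_i^\top V_1^\top,\quad y_iw_i^\top=U_2f_if_i^\top V_2^\top,\quad \sqrt{t_i}\,w_iq_i^\top=V_2f_ie_i^\top V_1^\top, \tag{A.3}
$$

the last for $t_i<\infty$. Since $U_1\sum_ie_ie_i^\top=U_1$ and $U_2\sum_if_if_i^\top=U_2$, the first two families sum to $X$ and $Y$. Balance gives

$$
\sum_i\|x_i\|\|q_i\|=\sum_i\|U_1e_i\|^2=\|U_1\|_F^2=\|X\|_\star,
$$

and likewise for $Y$. Property 4 follows from (A.3), orthonormality, and the identities $\|U_1\|^2=\|V_1\|^2=\|X\|$ and $\|V_2\|^2=\|Y\|$.

Finally, $x_i=0$ when $t_i=0$, so (3.1) and property 3 give $\Delta=\sum_i(x_i+Aw_i)y_i^\top$. The $y_i$ are independent, so each $x_i+Aw_i$ lies in $\mathcal R(\Delta)$. ∎

The next lemma turns an approximation of the vectors $w_i$ into an exact implementation.

**Lemma A.2 (Removing remainders).** In Theorem 4.3, let $E\subseteq\mathbb R^d$ be a subspace. Choose $\delta_i$ with $w_i-\delta_i\in E$, and with $\delta_i=0$ whenever $t_i=0$. Suppose that $\Theta=\sum_i\delta_iq_i^\top$ has norm at most $1/2$. Then some pair $(X',Y')$ implements $\Delta$, has ranks at most $\operatorname{rank}\Delta+\dim E$, and satisfies

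$$
\|Y'-Y\|_\star\le\sum_i\|y_i\|\|\delta_i\|,\qquad
\|X'-X\|_\star\le2\sum_i\|A\delta_i\|\|q_i\|+2\|\Theta\|\|X\|_\star.
$$

*Proof.* Replace $\tilde A$ by $\tilde A(I-\Theta)^{-1}$ and $\tilde B$ by $\tilde B(I-\Theta)^\top$. The edit is unchanged. By properties 2 and 3, the new updates satisfy

$$
Y'=\sum_iy_i(w_i-\delta_i)^\top,\qquad
X'(I-\Theta)=X+A\Theta=\sum_i\big(u_i-A(w_i-\delta_i)\big)q_i^\top.
$$

These formulas give both rank bounds and the estimate for $Y'$. For $X'$, use $X'-X=(A\Theta+X\Theta)(I-\Theta)^{-1}$. ∎

**Proof of Theorem 4.4.** Dividing $A,B,X,Y$ by $a$ preserves stationarity, so assume $a=1$.

*Step 1: resolvent bounds.* Let $X_1$ be the part of the SVD of $X$ with singular values above $1/2$, and set $D=(\tilde A-X_1)^\top A$. Then

$$
w^\top Dw\ge\tfrac12\|Aw\|^2\ge\tfrac12\|w\|^2,\qquad \|D\|\le\tfrac32\kappa^2,\qquad \|\tilde Aw\|\le\gamma\|Aw\|.
$$

For finite $t_i$, property 2 gives

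$$
(D+t_iI)w_i=(\tilde A-X_1)^\top u_i+X_1^\top x_i\in\mathcal V, \tag{A.4}
$$

where $\mathcal V=(\tilde A-X_1)^\top\mathcal R(\Delta)+\mathcal R(X_1^\top)$ has dimension at most $k+m$.

For $\tau\ge0$, put $R_\tau=(D+\tau I)^{-1}$ and $\mu=\tau+1/2$. If $w=R_\tau v$ or $w=R_\tau^\top v$, then $w^\top v\ge\frac12\|Aw\|^2+\tau\|w\|^2\ge\mu\|w\|^2$. Consequently,

$$
\|R_\tau\|\le1/\mu,\qquad \|AR_\tau\|\le\sqrt{2/\mu},\qquad \|R_\tau\tilde A^\top\|\le\gamma\sqrt{2/\mu}. \tag{A.5}
$$

*Step 2: grouping the parameters.* Divide the indices with finite $t_i$ into $J$ classes.

- For $l=0,\dots,J-2$, class $l$ consists of the indices with $3^l/4\le t_i+1/2<3^{l+1}/4$. Set $\mu=3^l/2$, $\tau=\mu-1/2$, $\Psi=\mu R_\tau$, $\theta_i=(\tau-t_i)/\mu$ and $\mathcal W=R_\tau\mathcal V$.
- The last class consists of the remaining indices, which have $t_i\ge3\kappa^2$. Set $\mu=3\kappa^2/2$, $\Psi=D/\mu$, $\theta_i=-\mu/t_i$ and $\mathcal W=\mathcal V$.

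In every class, (A.4) gives $w_i-\theta_i\Psi w_i\in\mathcal W$. Step 1 gives

$$
\|\Psi\|\le1,\qquad \|A\Psi\|\le\sqrt{2\mu},\qquad \|\Psi\tilde A^\top\|\le\gamma\sqrt{2\mu}.
$$

Moreover, $|\theta_i|\le\min\{1/2,\,3t_i/\mu\}$. For the second bound, class $0$ has $|\theta_i|=t_i/\mu$, and every other class has $t_i\ge\mu/6$.

*Step 3: truncation.* Let $j\ge2$. Set $\delta_i=\theta_i^j\Psi^jw_i$ for finite $t_i$, and $\delta_i=0$ otherwise. Then $\delta_i=0$ when $t_i=0$. Telescoping shows that $w_i-\delta_i\in\sum_{p<j}\Psi^p\mathcal W$. The sum $E$ of these spaces over all classes has dimension at most $(k+m)Jj$.

By property 2, $\delta_i=\beta_i\Psi^j\tilde A^\top x_i$ with $|\beta_i|\le6\cdot2^{-j}/\mu$. Therefore

$$
\|\delta_i\|\le2^{-j}\|w_i\|,\qquad \|A\delta_i\|\le12\gamma2^{-j}\|x_i\|. \tag{A.6}
$$

By property 4, each class contributes at most $6\gamma2^{-j}\|X\|\sqrt{2/\mu}$ to $\|\Theta\|$. The sum of $\sqrt{2/\mu}$ over the classes is at most $2/(1-3^{-1/2})+\sqrt{4/3}<6$. Hence

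$$
\|\Theta\|\le36\gamma(\gamma-1)2^{-j}. \tag{A.7}
$$

Take $j=\lceil\log_2(72\gamma^2/\varepsilon)\rceil$, so that $\|\Theta\|\le1/2$. Lemma A.2 and property 1 now give the rank bound, together with

$$
\|Y'-Y\|_\star\le2^{-j}\|Y\|_\star,\qquad \|X'-X\|_\star\le72\gamma^22^{-j}\|X\|_\star. \qquad ∎
$$

### A.3 Proofs for Section 4.3

**Proof of the upper bounds in Theorem 4.5.** Normalize $a=1$ and take a cheapest implementation with $\|X\|,\|Y\|\le1/2$. Then $\tilde A$ has full column rank, so the pair is stationary by Lemma A.1. Here $m=0$ and $\gamma\le3/2$.

*Large budgets.* For $\kappa\ge2$ we have $J\le8.2\log\kappa$. Let $j=\lfloor s/9\rfloor\ge8$. Then $k(1+Jj)\le9kj\log\kappa\le r$. Theorem 4.4 with $\varepsilon=162\cdot2^{-j}\le324\cdot2^{-s/9}$ proves the upper bound in (4.2).

*Small budgets.* Put $L=\lfloor r/k\rfloor-36\ge r/(2k)$ and $b=4\kappa^{2/L}$. We modify the proof of Theorem 4.4, in which now $D=\tilde A^\top A$.

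For $t_i\le16$ or $t_i>16b^L$, keep the construction with $j=7$. The finite parameters among these lie in classes $0,1,2,3$ and the last class. They contribute at most $35k$ dimensions to $E$, and at most $27/128<1/4$ to $\|\Theta\|$ by the proof of (A.7).

For $l=1,\dots,L$ and $16b^{l-1}<t_i\le16b^l$, set

$$
\tau=16b^l,\qquad \delta_i=(\tau-t_i)R_\tau w_i.
$$

By (A.4), $w_i-\delta_i\in R_\tau\mathcal V$, so each new class adds at most $k$ dimensions. Also $\|\delta_i\|\le\|w_i\|$.

If $w=R_\tau\tilde A^\top v$, then $\frac12\|Aw\|^2\le(\tilde Aw)^\top v\le\frac32\|Aw\|\|v\|$. Thus $\|AR_\tau\tilde A^\top\|\le3$, and property 2 gives $\|A\delta_i\|\le3b\|x_i\|$.

By the second inequality in property 4, new class $l$ contributes at most $\frac12(16b^{l-1})^{-1/2}$ to $\|\Theta\|$. Since $b\ge4$, these contributions sum to at most $1/4$.

Lemma A.2 and (A.6) now give an implementation with ranks at most $(36+L)k\le r$ and with

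$$
\|X'\|_\star\le(2+6b)\|X\|_\star,\qquad \|Y'\|_\star\le2\|Y\|_\star.
$$

Hence $\Gamma\le7b\le28\kappa^{4k/r}$. ∎

**Proof of the lower bounds in Theorem 4.5.** We may assume $\Gamma<\infty$. By definition, $\Gamma\ge1$.

*Step 1: the instance.* Put $p=\lceil4r/k\rceil$, $d=kp\ge4r$ and $h=1/(4s)$. With $i=0,\dots,p-1$, let

$$
A=B=\Lambda=\operatorname{diag}(e^{hi})\otimes I_k,\qquad u_i=e^{hi/2},\qquad N=uu^\top\otimes I_k.
$$

Since $(p-1)h\le\log\kappa$, we have $\kappa(A)\le\kappa$. For $0<\eta\le1/d$, the edit $\eta N$ has rank $k$ and is implemented by the query update $\eta N\Lambda^{-1}$. Theorem 4.1 shows that it is moderate and that $\Omega(\eta N)\le\eta d$.

It therefore has an implementation $(X_\eta,Y_\eta)$ with ranks at most $r$ and cost at most $\Gamma\eta d$. This pair satisfies

$$
X_\eta\Lambda+\Lambda Y_\eta^\top+X_\eta Y_\eta^\top=\eta N.
$$

Let $(X_0,Y_0)$ be a limit point of $(X_\eta,Y_\eta)/\eta$ as $\eta\downarrow0$. Then $X_0\Lambda+\Lambda Y_0^\top=N$. Averaging this equation with its transpose shows that $G=(X_0+Y_0)/2$ satisfies

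$$
G\Lambda+\Lambda G^\top=N,\qquad \operatorname{rank}G\le d/2,\qquad \|G\|_\star\le\Gamma d/2,\qquad \operatorname{tr}G=d/2. \tag{A.8}
$$

The trace identity follows on multiplying the first equation by $\Lambda^{-1}$.

*Step 2: small budgets.* Let $\rho=e^{h/4}=\kappa^{k/(16r)}$, and divide $G$ into $k\times k$ blocks. By (A.8),

$$
G_{ii}+G_{ii}^\top=I_k,\qquad G_{i,i+l}=\rho^{-2l}I_k-\rho^{-4l}G_{i+l,i}^\top\quad(l\ge1).
$$

Let $G^{(l)}$ retain only the blocks $G_{i,i+l}$. It is an average of unitary conjugates of $G$ multiplied by phases, so $\|G^{(l)}\|_\star\le\Gamma d/2$ for every $l\in\mathbb Z$. For $l\ge1$, the block equation improves this to

$$
\|G^{(l)}\|_\star\le\rho^{-2l}d+\rho^{-4l}\Gamma d/2\le\tfrac32\Gamma d\,\rho^{-2l}.
$$

The matrix $G'=\sum_l\rho^lG^{(l)}$ is diagonally similar to $G$, so its rank is at most $d/2$. The symmetric part of $G^{(0)}$ is $I/2$, so all singular values of $G^{(0)}$ are at least $1/2$. Therefore

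$$
\frac d4\le\|G'-G^{(0)}\|_\star\le2\Gamma d\sum_{l\ge1}\rho^{-l}=\frac{2\Gamma d}{\rho-1}.
$$

Thus $\rho\le1+8\Gamma\le9\Gamma$, which is the lower bound in (4.1).

*Step 3: large budgets.* We may assume $\Gamma\le2$. Let $G=UV^\top$ be balanced, and put $S=(G-G^\top)/2$. By (A.8),

$$
\|U-V\|_F^2=2\|G\|_\star-2\operatorname{tr}G\le(\Gamma-1)d,\qquad \|V\|_F^2\le d.
$$

Since $2S=(U-V)V^\top-V(U-V)^\top$, it follows that $\|S\|_\star\le d\sqrt{\Gamma-1}$.

Substitute $G^\top=G-2S$ in (A.8) and solve entrywise. With $\mathcal H$ defined by the diagonal of $\Lambda$, this gives

$$
G=C\otimes I_k+S+\mathcal H(S),\qquad C_{ij}=\frac1{2\cosh(h(i-j)/2)}.
$$

The kernel of $G$ has dimension at least $\lceil d/2\rceil\ge2\lceil d/4\rceil-1$. Weyl's inequality and (W) therefore give

$$
\lambda_{\min}(C)\le\sigma_{\lceil d/2\rceil}(S+\mathcal H(S))\le\frac{71\|S\|_\star}{\lceil d/4\rceil}\le284\sqrt{\Gamma-1}. \tag{A.9}
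$$

To bound $\lambda_{\min}(C)$ from below, use $\int_{\mathbb R}e^{\mathrm ix\xi}\operatorname{sech}(\pi\xi)\,d\xi=\operatorname{sech}(x/2)$. For $v\in\mathbb R^p$,

$$
v^\top Cv=\int_{\mathbb R}\frac{\big|\sum_lv_le^{\mathrm ihl\xi}\big|^2}{2\cosh(\pi\xi)}\,d\xi\ge\frac\pi he^{-\pi^2/h}\|v\|^2.
$$

The inequality restricts the integral to $|\xi|\le\pi/h$ and applies Parseval's identity. Hence $\lambda_{\min}(C)\ge4\pi s\,e^{-4\pi^2s}$. Since $s\ge1$ and $(4\pi/284)^2>1/600$, (A.9) proves the lower bound in (4.2). ∎

### A.4 Proofs for Section 4.4

**Proof of Theorem 4.6.** Normalize $a=1$ and take the factors and multiplier of Lemma A.1. Put $D=\tilde A^\top A$ and $P=V_2V_2^\top$. The eigenvalues of $P$ are the singular values of $Y$. By (3.1) and (3.3),

$$
F:=\tilde A^\top\Delta Z^\top\tilde A=\tilde A^\top U_1U_1^\top\tilde A+DP.
$$

Thus $DP+PD^\top\preceq F+F^\top$. For $\tau>0$, let $Q_\tau=R_\tau(D-\tau I)$. This is a contraction because $D+D^\top\succeq0$, and

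$$
P-Q_\tau PQ_\tau^\top=2\tau R_\tau(DP+PD^\top)R_\tau^\top\preceq2\tau R_\tau(F+F^\top)R_\tau^\top. \tag{A.10}
$$

Split $\Delta$ into its best rank-$k$ approximation and the remainder. On the right of (A.10), the first part gives a quadratic form that vanishes on a subspace of codimension at most $k$. It therefore has at most $k$ positive eigenvalues. By (A.5) and $\|Z^\top\tilde A\|\le1$, the second part gives a matrix of trace norm at most $6\sqrt2\,\tau^{-1/2}\operatorname{tail}_k(\Delta)$.

Bound both matrices by their positive parts, and iterate (A.10) four times with each $\tau=1,3,\dots,3^{J-1}$. Writing $Q=\prod_\tau Q_\tau^4$, we obtain

$$
P\preceq QPQ^\top+P_1+P_2, \tag{A.11}
$$

where $P_1,P_2\succeq0$, $\operatorname{rank}P_1\le4Jk$ and $\operatorname{tr}P_2\le81\operatorname{tail}_k(\Delta)$.

It remains to bound $\|Q\|$. For a complex unit vector $w$, put $z=w^*Dw$ and $\nu=\|Aw\|^2\in[1,\kappa^2]$. Then $|z-\nu|\le\nu/2$. Some shift satisfies $3^{-1/2}\le\nu/\tau\le3^{1/2}$. For this shift, $z/\tau$ lies in the disc with diameter $[1/4,4]$, so $|z-\tau|/|z+\tau|\le3/5$. For all other shifts the ratio is at most $1$. By (C),

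$$
\|Q\|\le(1+\sqrt2)(3/5)^4<1/2.
$$

Write $P$ as its best rank-$l$ approximation plus the remainder on the right of (A.11). For every $l\ge0$, this yields

$$
\operatorname{tail}_{l+4Jk}(P)\le\tfrac14\operatorname{tail}_l(P)+81\operatorname{tail}_k(\Delta).
$$

Applying this $j$ times, starting from $\operatorname{tail}_0(P)=\|Y\|_\star$, completes the proof. ∎
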